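# Multidimensional scaling under maximum error: a constant factor in the plane and polynomial hardness from dimension four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multidimensional scaling represents $n$ objects by points of $\mathbb R^k$ whose distances match given dissimilarities. We study the problem of minimizing the largest error over all pairs, with $k$ fixed. For the Euclidean plane we give a polynomial-time constant-factor approximation, answering a question left open by Bădoiu, Demaine, Hajiaghayi and Indyk. In contrast, approximation is NP-hard within $n^{1/4-\varepsilon}$ for $k=4$ and within $n^{1/2-\varepsilon}$ for every $k\ge5$, even when the data are points of $\mathbb R^{k+1}$. For $k\ge5$ we also determine the best error exponent attainable in polynomial time. On inputs of diameter one, error $O(\mathrm{OPT}^{1/2})$ is attainable, while error $O(\mathrm{OPT}^{1/2+\varepsilon})$ is NP-hard to attain.

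## 1 Introduction

Multidimensional scaling (Torgerson, 1952; Kruskal, 1964) is a basic tool for visualization, manifold learning and localization. It turns pairwise dissimilarities into vectors on which further inference can be performed. Algorithms with worst-case guarantees have recently been found for several of its objectives. Demaine et al. (2021) and Bakshi et al. (2025) treat the mean squared relative error. Anderson et al. (2025) give an additive approximation scheme for the mean squared error, and Fan (2026) gives an approximation scheme for the number of violated distances.

When every pair must be represented accurately, the natural objective is the maximum error, also called additive distortion. On the line, Håstad et al. (2003) give a 2-approximation and show that any factor below $7/5$ is NP-hard. Bădoiu (2003) obtains a constant factor for the plane with the $\ell_1$ norm. For the Euclidean plane, Bădoiu et al. (2006) obtain a constant factor in time quasi-polynomial in $n$ and in the spread of the input. Their polynomial-time algorithms need side information, such as angles, and they leave open whether the dissimilarities alone suffice. To our knowledge this question has remained open, as has constant-factor approximability in each fixed dimension above two.

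In this paper, we settle constant-factor approximability for $k=2$ and for every $k\ge4$. In the plane we give a polynomial-time algorithm. From dimension four onwards we rule out even a small power of $n$, unless P = NP. What separates the two results is the number of directions in which the configuration is thin. Our algorithm tolerates one thin direction in any fixed dimension, and our hard instances have two.

Our methods continue two lines of work. The algorithm starts from landmark scaling (de Silva and Tenenbaum, 2004), whose stability is analyzed by Arias-Castro et al. (2020). It then orients pairs along the remaining axis and solves linear inequalities, as in Håstad et al. (2003) and Bădoiu et al. (2006). The new step is a proof that *every* orientation passing a four-point test is good enough, so that no search over orientations is needed. The lower bound uses a topological obstruction, as Matoušek and Sidiropoulos (2010) do for multiplicative distortion. Our construction is different, because additive error allows no extra slack on long distances. We hide winding numbers in the two thin directions.

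The paper is organized as follows. Section 1.1 fixes notation, and Section 2 explains the role of thin directions. Section 3 describes the algorithm, Section 4 states the results, and Section 5 discusses what remains open. All proofs are in Section 6.

### 1.1 Notations

The input is a symmetric nonnegative matrix $D=(d_{ij})_{i,j\in[n]}$ with zero diagonal, and $L=\max_{i,j}d_{ij}>0$. The triangle inequality is not assumed. For a configuration $X=(x_1,\dots,x_n)$ in $\mathbb R^k$, put
$$
\mathrm{err}(X)=\max_{i,j}\big|\,\|x_i-x_j\|-d_{ij}\big|,\qquad \mathrm{OPT}=\min_X\mathrm{err}(X).
$$
The zero configuration shows that $\mathrm{OPT}\le L$.

The dimension $k\ge2$ is fixed. Positive constants $C,c$ and those in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $k$. Running times of our algorithms count arithmetic operations, comparisons and square roots. We write $\mathbf e_1,\mathbf e_2,\dots$ for the standard basis and $\mathrm i$ for the imaginary unit.

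## 2 Background and Motivation

Squared distances determine inner products through the identity
$$
\langle x_b-x_a,\,x_{b'}-x_{a'}\rangle=\tfrac12\big(\|x_a-x_{b'}\|^2+\|x_b-x_{a'}\|^2-\|x_a-x_{a'}\|^2-\|x_b-x_{b'}\|^2\big).\tag{1}
$$
Define $\hat G_{ij}=\frac12(d_{1i}^2+d_{1j}^2-d_{ij}^2)$. If a configuration $Z$ has $z_1=0$ and error $\eta\le L$, then
$$
|\hat G_{ij}-\langle z_i,z_j\rangle|\le5\eta L\quad\text{for all }i,j.\tag{2}
$$
Classical scaling and its landmark variants factor a matrix of this kind. A direction in which $Z$ has extent $h$ can be recovered to within order $\min(h,\eta L/h)$. This is $O(\eta)$ when $h$ is comparable to $L$, but it reaches $\sqrt{\eta L}$ in thin directions.

The data contain more information than (2). For two points at distance $d$, the squared distance is known to within $O(\eta(d+\eta))$, which is much better than (2) when the points are close. Fine structure in the thin directions is therefore visible locally, up to an orthogonal transformation that may vary from place to place. The computational question is whether these local views can be assembled into one configuration.

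To measure thinness, define
$$
\omega(Z)=\inf_F\max_i\operatorname{dist}(z_i,F),
$$
where $F$ ranges over affine subspaces of dimension $k-2$. When $\omega(Z)$ is comparable to $L$, the configuration has at most one thin direction. In the plane, $\omega(Z)$ is always at least half the diameter of $Z$.

## 3 Description of the embedding method

The main subroutine recovers a single coordinate from its squared differences. It receives targets $Q_{ab}\ge0$ and tolerances $\rho_{ab}>0$ for $a\ne b$. Both arrays are symmetric with zero diagonal.

An *edge* is an ordered pair $e=(a,b)$ of distinct indices, and $\bar e=(b,a)$. We write $Q_e=Q_{ab}$ and $\rho_e=\rho_{ab}$, and $y_e=y_b-y_a$ for $y\in\mathbb R^n$. For edges $e=(a,b)$ and $f=(a',b')$, let $\rho(e,f)$ be the largest tolerance between any two of their endpoints, and let
$$
I(e,f)=\tfrac12(Q_{ab'}+Q_{ba'}-Q_{aa'}-Q_{bb'}).
$$

**Algorithm 1: LastCoordinate$(Q,\rho)$**

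1. Find any signs $s_e\in\{\pm1\}$ such that $s_{\bar e}=-s_e$, and such that $s_es_f=\operatorname{sign}I(e,f)$ whenever $|I(e,f)|>2\rho(e,f)$.
2. Put $\tau_e=\rho_e/\sqrt{Q_e+\rho_e}$. Find $y'\in\mathbb R^n$ with $|y'_e-s_e\sqrt{Q_e}|\le400\,\tau_e$ for every edge $e$.
3. Return $y'$, or report failure if either system is infeasible.

Step 1 is solved by propagating signs through a graph, and step 2 by the Bellman–Ford algorithm. Together they take $O(n^4)$ operations.

For $S\subseteq[n]$, let $\hat G_S$ be the principal submatrix of $\hat G$ on $S$, and let $\hat G_{S,i}$ be the restriction of column $i$ to $S$. The constant $c_0$ below is fixed after Proposition 1.

**Algorithm 2: Embed$(D,k)$**

1. For each $S$ with $|S|\le k$ and $\hat G_S$ positive definite, compute the Cholesky factorization $\hat G_S=F_SF_S^T$ and the vectors $t_i^S=F_S^{-1}\hat G_{S,i}$. Padded with zeros, these form a candidate configuration. The empty set gives the zero configuration.
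2. Let $\eta_0$ be the smallest error among these candidates. If $\eta_0=0$, go to step 4.
3. For each such $S$ with $|S|=k-1$, and each $\zeta\in\{\eta_0,\eta_0/2,\eta_0/4,\dots\}$ with $\zeta\ge c_0\eta_0^2/L$, run Algorithm 1 with
$$
Q_{ij}=\max\{0,\ d_{ij}^2-\|t_i^S-t_j^S\|^2\},\qquad \rho_{ij}=2\zeta(d_{ij}+3\zeta)\qquad(i\ne j).
$$
If it returns $y'$, add the candidate $x_i=(t_i^S,y_i')$.
4. Return the candidate with the smallest error.

## 4 Theoretical results

We begin with the guarantee for the algorithm. Rational inputs can be scaled to integers.

**Theorem 1.** *On integer input, Algorithm 2 uses $O(n^{k+3}\log(2L))$ operations. Its output $X$ satisfies*
$$
\mathrm{err}(X)\le C\,\frac{L}{\omega(Z)}\,\mathrm{err}(Z)
$$
*for every configuration $Z$ in $\mathbb R^k$ with $\omega(Z)>0$. For $k=2$, it satisfies $\mathrm{err}(X)\le C\cdot\mathrm{OPT}$ on every input.*

Suppose, for example, that the dissimilarities are the distances of a planar point set, each corrupted arbitrarily by at most $\eta$. Theorem 1 then gives a planar configuration that reproduces every true distance to within $O(\eta)$, however close to collinear the points are.

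In higher dimensions, without a condition on $\omega$, the first step of the algorithm still gives a square-root bound. Estimates of this type are standard (compare Alestalo et al., 2001, and Arias-Castro et al., 2020). We include a proof for completeness.

**Proposition 1.** *On every input, $\eta_0\le C\sqrt{\mathrm{OPT}\cdot L}$.*

We choose $c_0$ so that this reads $\mathrm{OPT}\ge c_0\eta_0^2/L$. The next theorem shows that for $k\ge5$ no efficient method improves the exponent in Proposition 1.

**Theorem 2.** *Fix $k\ge4$ and $0<\varepsilon<1/4$. Put $(\mu,\gamma)=(\frac14,\frac23)$ if $k=4$, and $(\mu,\gamma)=(\frac12,\frac12)$ if $k\ge5$. Each of the following tasks is NP-hard:*

1. *approximating $\mathrm{OPT}$ within a factor $n^{\mu-\varepsilon}$;*
2. *finding $X$ with $\mathrm{err}(X)\le K\cdot\mathrm{OPT}^{\gamma+\varepsilon}L^{1-\gamma-\varepsilon}$, for any fixed $K$.*

*This holds when $D$ is a metric with polynomially bounded integer entries. It also holds when $D$ is the distance matrix of $n$ given points of $\mathbb Z^{k+1}$.*

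The low-error configurations in the proof contain a $(k-2)$-dimensional simplex of width $\Theta(L)$. Hence, for $k\ge4$, Theorem 1 cannot be extended from one thin direction to two unless P = NP.

The gap in Theorem 2 is large enough to survive averaging over pairs.

**Corollary 1.** *Fix $k\ge4$, $p>2/\mu$ and $0<\varepsilon<\mu-2/p$. It is NP-hard to approximate*
$$
\min_X\Big(\sum_{i<j}\big|\,\|x_i-x_j\|-d_{ij}\big|^p\Big)^{1/p}
$$
*within a factor $n^{\mu-2/p-\varepsilon}$. For $k\ge5$ this covers every $p>4$.*

## 5 Discussion

Linear perturbation bounds for classical scaling require the configuration to be spread out in every direction. For recovering distances, this requirement is not information-theoretic: under noise bounded by $\eta$, an optimal configuration always reproduces all true distances to within $2\eta$. Our results show how much of the requirement is computational. One thin direction costs only a constant factor. Two thin directions can force any polynomial-time embedding method back to the square-root rate when $k\ge5$, unless P = NP.

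Three questions remain. In dimension three, Theorem 1 gives a constant factor except for configurations close to a line, and we do not resolve that case. In dimension four, we only place the best error exponent between $1/2$ and $2/3$. Finally, the constant in Theorem 1 is large, and we have not tried to optimize it.

## 6 Appendix

Section 6.1 derives the results of Section 4 from the propositions in Section 6.2 and the lemmas in Section 6.3. The two outside results that we use are stated in Section 6.4.

### 6.1 Proofs of presented results

**Proof of Proposition 1.** Apply Lemma A.1 to an optimal configuration, with $\eta=\mathrm{OPT}$. Let $m\le k$ be the largest index with $h_m^2>C_1\eta L$, or let $m=0$ if there is none. Every point lies within $h_{m+1}\le\sqrt{C_1\eta L}$ of the span of the first $m$ pivots. If $m\ge1$, the lemma recovers the projections on this span to within $O(\eta L/h_m)=O(\sqrt{\eta L})$. The corresponding candidate therefore has error $\eta+O(\sqrt{\eta L})=O(\sqrt{\eta L})$. ∎

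**Proof of Theorem 1.** Write $\eta=\mathrm{err}(Z)$ and $\omega=\omega(Z)$, so that $\omega\le L+\eta$. If $\eta\ge L$, then $L\eta/\omega\ge L/2$ and the zero configuration suffices. Assume then that $\eta<L$, so that $\omega\le2L$. If $\omega^2\le C_1\eta L$, Proposition 1 gives $\eta_0=O(\sqrt{\eta L})=O(\eta L/\omega)$.

Otherwise, Lemma A.1 applies with $m=k-1$, because $h_{k-1}\ge\omega$. Let $S$ be its pivot set, and let $y_i$ be the coordinate of $z_i$ orthogonal to the span of the pivots. The configuration $z_i'=(t_i^S,y_i)$ has error
$$
\eta'\le\eta+O(\eta L/\omega)=O(\eta L/\omega).
$$
If $\eta'\ge\eta_0$, we are done. If not, then since $\eta'\ge\mathrm{OPT}\ge c_0\eta_0^2/L$, the algorithm tries some $\zeta\in[\eta',2\eta']$.

For this $\zeta$, the triangle inequality in $Z'$ gives $d_{ij}\le d_{il}+d_{lj}+3\zeta$. Hence $\rho$ is a metric. Also,
$$
|(y_i-y_j)^2-Q_{ij}|\le\big|\|z_i'-z_j'\|^2-d_{ij}^2\big|\le\zeta(2d_{ij}+\zeta)\le\rho_{ij}\qquad(i\ne j).
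$$
By Proposition A.1, Algorithm 1 returns $y'$ with $|(y_i'-y_j')^2-(y_i-y_j)^2|\le C\rho_{ij}$. The resulting candidate satisfies
$$
\big|\|x_i-x_j\|^2-d_{ij}^2\big|\le C\zeta(d_{ij}+3\zeta).
$$
If $d_{ij}\ge\zeta$, divide by $\|x_i-x_j\|+d_{ij}$. If $d_{ij}<\zeta$, use $|a-b|\le\sqrt{|a^2-b^2|}$ for $a,b\ge0$. In both cases the error is $O(\zeta)=O(\eta L/\omega)$.

For $k=2$, take $Z$ optimal. If $\mathrm{OPT}\ge L/2$, the zero configuration is a 2-approximation. Otherwise $Z$ has diameter at least $L/2$, so $\omega(Z)\ge L/4$.

It remains to bound the number of values of $\zeta$. If $\mathrm{OPT}=0$, then $\eta_0=0$ by Proposition 1, and step 3 is skipped. If $\mathrm{OPT}>0$, then $\hat G$ is not positive semidefinite of rank at most $k$. It therefore has a nonzero minor of order $k+1$, or a negative principal minor of order at most $k$. Since $2\hat G$ has integer entries, this minor has absolute value at least $2^{-k-1}$.

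The corresponding minor of the Gram matrix of an optimal configuration is zero in the first case and nonnegative in the second. By (2), the two minors differ by $O(\mathrm{OPT}\cdot L^{2k+1})$. Thus $\eta_0\ge\mathrm{OPT}\ge cL^{-2k-1}$, and $O(\log(2L))$ values of $\zeta$ are tried. Each requires $O(n^{k-1})$ calls to Algorithm 1. ∎

**Proof of Theorem 2.** Call a matrix $M\in\{0,1\}^{N\times N}$ *balanced* if $Ms=0$ for some $s\in\{\pm1\}^N$. Deciding this is NP-hard. Indeed, take an instance of the problem in Theorem B, add one common new variable to every clause, and pad the incidence matrix with zeros to make it square. After a global sign change, the new variable equals $+1$. A row then sums to zero exactly when one of its three original variables equals $+1$.

Given $M$, with $N$ large, set $R=8N^{\lceil2/\varepsilon\rceil}$. We construct a point set in $\mathbb R^{k-2}\times\mathbb R^3$.

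*The square.* Let $\Omega=[0,N]^2$, with points $p=(p_1,p_2)$. Let $\Gamma\subset\Omega$ be the union of the two vertical sides and the horizontal segments $p_2=l$ for $l=0,\dots,N$. We call these segments *rows*. Define
$$
h(p)=\operatorname{dist}(p,\Gamma),\qquad V_j=[j-\tfrac78,\,j-\tfrac18]\times[0,N],\qquad V=\bigcup_{j=1}^NV_j.
$$
Put $M_{0j}=0$, and let $M_j:[0,N]\to[0,1]$ interpolate the values $M_j(l)=M_{lj}$ linearly. Define an angle $\varphi$ on $\Gamma$, modulo $2\pi$, by
$$
\varphi(p_1,l)=2\pi M_{lj}(p_1-j+1)\qquad(j-1\le p_1\le j),
$$
and by $\varphi=0$ on the vertical sides.

*Three vector fields.* For $j-1\le p_1\le j$, let $U(p)$ be the rotation of $\mathbb R^3$ through the angle $2\pi p_1$ about the axis $(\cos\psi,0,\sin\psi)$, where $\psi=\frac\pi2M_j(p_2)$. This rotation is the identity when $p_1$ is an integer. Hence $U$ is Lipschitz on $\Omega$ with an absolute constant. Set
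$$
u(p)=\mathbf e_1,\qquad w(p)=U(p)\mathbf e_1,\qquad v(p)=U(p)\mathbf e_2 .
$$
On row $l$, the axis is $\mathbf e_3$ where $M_{lj}=1$ and $\mathbf e_1$ where $M_{lj}=0$. These unit fields therefore satisfy
$$
\langle v,w\rangle=0\ \text{ on }V,\qquad\langle u,w\rangle=\cos\varphi\ \text{ on }\Gamma,\qquad\langle u,v\rangle=-\sin\varphi\ \text{ on }\Gamma\cap V.\tag{3}
$$

*The points.* An *arrow* $\alpha$ has a base $b_\alpha\in\mathbb R^{k-2}$, a length $\lambda_\alpha\ge1$ and a unit direction $z_\alpha\in\mathbb R^3$. It contributes two points: its foot $(Rb_\alpha,0)$ and its tip $(Rb_\alpha,\lambda_\alpha z_\alpha)$. Let $\Omega_R=\Omega\cap R^{-1}\mathbb Z^2$. We use the following arrows, padding bases with zeros as needed.

| Direction | One arrow for each $p$ in | Base | Length |
|---|---|---|---|
| $w(p)$ | $\Omega_R$ | $p$ | $1$ |
| $v(p)$ | $\Omega_R\cap V$ | $p$ | $1$ |
| $u(p)$, if $k\ge5$ | $\Omega_R$ | $(p,h(p))$ | $\lambda=1$ |
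| $u(p)$, if $k=4$ | $\Omega_R\cap\Gamma$ | $p$ | $\lambda=\sqrt{RN}$ |

Add the *anchors* $(0,0)$ and $(RN\mathbf e_m,0)$ for $m=1,\dots,k-2$. Let $D$ be the distance matrix of this list of points, in which repetitions are allowed. Then $L=\Theta(RN)$ and $n=\Theta(L^2)$.

*The gap.* By Proposition A.2, if $M$ is balanced then
$$
\mathrm{OPT}\le CN\lambda/R\le CN^2L^{-2\mu}.
$$
By Proposition A.3, if $M$ is not balanced then $\mathrm{OPT}>c$. The ratio of the two thresholds is at least $cL^{2\mu}/N^2$. This exceeds $n^{\mu-\varepsilon}$ for large $N$, because $L^{2\varepsilon}\ge N^4$. This proves the first claim.

For the second, note that $(1+2\mu)\gamma=1$ in both cases. When $M$ is balanced,
$$
\mathrm{OPT}^{\gamma+\varepsilon}L^{1-\gamma-\varepsilon}\le CN^2L^{-(1+2\mu)\varepsilon}\le C/N .
$$
For large $N$, an algorithm for the second task would thus return a configuration of error below $c$ exactly when $M$ is balanced.

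*Integer inputs.* Changing each dissimilarity by $O(1/R)$ changes $\mathrm{OPT}$ by $O(1/R)$, which preserves both thresholds up to constants. Both tasks are also invariant under rescaling. We may therefore multiply the points by $R$ and move them to nearby integer points. Alternatively, we may choose integers $d'_{ij}=d'_{ji}\in[Rd_{ij}+2,\,Rd_{ij}+4]$ for $i\ne j$, and these form a metric. Either input can be computed in time polynomial in $N$. ∎

**Proof of Corollary 1.** The $\ell_p$ norm of the errors lies between $\mathrm{err}(X)$ and $n^{2/p}\,\mathrm{err}(X)$. Apply the first part of Theorem 2, decreasing $\varepsilon$ if necessary. ∎

### 6.2 Proofs of supporting propositions

**Proposition A.1.** *Suppose that $\rho$ is a metric and that some $y\in\mathbb R^n$ satisfies $|y_e^2-Q_e|\le\rho_e$ for every edge. Then Algorithm 1 succeeds, and its output satisfies $|(y'_e)^2-Q_e|\le C\rho_e$ for every edge.*

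**Proof.** By (1), $|I(e,f)-y_ey_f|\le2\rho(e,f)$. Let $\sigma_e$ be the sign of $y_e$, with ties broken so that $\sigma_{\bar e}=-\sigma_e$. These signs satisfy the system in step 1, so that system is feasible.

Let $s$ be any solution of it, and put $\chi_e=s_e\sigma_e$. Then $\chi_{\bar e}=\chi_e$. If $|y_ey_f|>4\rho(e,f)$, then $|I(e,f)|>2\rho(e,f)$, and so $s_es_f=\sigma_e\sigma_f$. Thus
$$
|y_ey_f|>4\rho(e,f)\quad\Longrightarrow\quad\chi_e=\chi_f.\tag{4}
$$

Put $\tau_e^*=\rho_e/\max\{|y_e|,\sqrt{\rho_e}\}$. The hypothesis gives $\big||y_e|-\sqrt{Q_e}\big|\le\tau_e^*$. It also gives $Q_e+\rho_e\le3\max\{y_e^2,\rho_e\}$, so $\tau_e^*\le\sqrt3\,\tau_e$. Since $s_e|y_e|=\chi_ey_e$, Lemma A.2 shows that every directed cycle $\mathcal C$ satisfies
$$
\Big|\sum_{e\in\mathcal C}s_e\sqrt{Q_e}\Big|\le217\sum_{e\in\mathcal C}\tau_e^*\le400\sum_{e\in\mathcal C}\tau_e .
$$
Hence the weights $s_e\sqrt{Q_e}+400\tau_e$ have no negative cycle. By Theorem A, some $y'$ satisfies $y'_e\le s_e\sqrt{Q_e}+400\tau_e$ for all $e$. Applying this to both $e$ and $\bar e$ shows that step 2 is feasible.

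Finally, any solution of step 2 satisfies
$$
|(y'_e)^2-Q_e|\le400\tau_e\big(2\sqrt{Q_e}+400\tau_e\big)\le(800+400^2)\rho_e .\qquad∎
$$

The next two propositions concern the point set constructed in the proof of Theorem 2. In both, we identify $\mathbb R^2$ with $\mathbb C$.

**Proposition A.2.** *If $M$ is balanced, then $\mathrm{OPT}\le CN\lambda/R$.*

**Proof.** Let $Ms=0$. For $j-1\le p_1\le j$, define
$$
\theta(p)=2\pi\Big(\sum_{j'<j}s_{j'}M_{j'}(p_2)+s_jM_j(p_2)(p_1-j+1)\Big).
$$
This function is $O(N)$-Lipschitz on $\Omega$. On each row it equals $s_j\varphi$ modulo $2\pi$. It vanishes on the left side of $\Omega$. It also vanishes on the right side, because $\sum_js_jM_j$ is piecewise linear and is zero at every integer.

Define planar unit fields by
$$
u'=1,\qquad w'=\exp(\mathrm i\theta),\qquad v'=s_j\,\mathrm i\,w'\ \text{ on }V_j .
$$
They satisfy (3). They are $O(N)$-Lipschitz on their domains. For $v'$, this uses the fact that distinct strips $V_j$ are at least $1/4$ apart.

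Keep the anchors, bases and lengths, and replace each direction $z_\alpha$ by the corresponding planar direction $z'_\alpha$. This gives a configuration in $\mathbb R^{k-2}\times\mathbb R^2$. Only distances between two tips can change.

Consider arrows $\alpha,\beta$ placed at $p,p'$, and let $r=\|b_\alpha-b_\beta\|\ge\|p-p'\|$. We claim that
$$
|\langle z'_\alpha,z'_\beta\rangle-\langle z_\alpha,z_\beta\rangle|\le CNr.\tag{5}
$$
For two $u$-arrows the left side is zero. In the other cases, by the Lipschitz bounds, it suffices to find a point $q$ within $O(r)$ of $p$ and $p'$ at which both fields are defined and the two inner products agree.

- If neither arrow is a $u$-arrow, take $q$ to be the location of a $v$-arrow among the two, or $q=p$ if there is none.
- If $\alpha$ is a $u$-arrow and $\beta$ is a $w$-arrow, then $h(p)\le r$, so $h(p')\le2r$. Take $q$ to be a point of $\Gamma$ nearest to $p'$.
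- If $\alpha$ is a $u$-arrow and $\beta$ is a $v$-arrow, then again $h(p')\le2r$. Move $p'$ vertically to a nearest row, obtaining $q\in\Gamma\cap V$. The move has length at most $1/2$, and $p'$ is at least $1/8$ from the vertical sides. Hence $\|p'-q\|\le4h(p')$.

The inner products agree at $q$ by (3), or because the fields have unit length. This proves (5).

Unless both arrows are $u$-arrows, $\lambda_\alpha\lambda_\beta\le\lambda$. The squared distance between the tips therefore changes by at most $CN\lambda r$. Both the old and the new distance are at least $Rr$, so the distance changes by at most $CN\lambda/R$. When $r=0$, it does not change. ∎

**Proposition A.3.** *There are constants $c,R_0>0$ such that, if $R\ge R_0$ and $\mathrm{OPT}\le c$, then $M$ is balanced.*

**Proof.** Let $X$ be a configuration in $\mathbb R^k$ with error $\eta\le c$.

*Step 1: fixing the first $k-2$ coordinates.* Translate the image of the anchor $(0,0)$ to the origin. By (2), all inner products in $X$ are within $O(\eta L)$ of those in the input point set. Let $f_m$ be the image of the anchor $(RN\mathbf e_m,0)$, divided by $RN$. The Gram matrix of $f_1,\dots,f_{k-2}$ is within $O(\eta/L)$ of the identity. Hence these vectors are within $O(\eta/L)$ of an orthonormal system, which we take as the first $k-2$ coordinate axes.

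For every point $x$ of $X$, the number $\langle x,f_m\rangle$ is within $O(\eta)$ of the $m$-th coordinate of the corresponding input point. Also $\|x\|=O(L)$. After moving each point by $O(\eta)$, we may therefore assume that its first $k-2$ coordinates equal those of the input. The error remains $O(\eta)$.

*Step 2: extracting planar fields.* For an arrow $\alpha$, let $\hat z_\alpha\in\mathbb C$ be the image of its tip minus the image of its foot, divided by $\lambda_\alpha$. A pair at input distance $d$ has its squared distance changed by $O(\eta(d+1))$. Thus (1) gives
$$
|\langle\hat z_\alpha,\hat z_\beta\rangle-\langle z_\alpha,z_\beta\rangle|\le C\eta\,\frac{R\|b_\alpha-b_\beta\|+\lambda_\alpha+\lambda_\beta}{\lambda_\alpha\lambda_\beta}.\tag{6}
$$
The right side is $O(\eta)$ whenever $\|b_\alpha-b_\beta\|\le2/R$. For $k=4$ it is also $O(\eta)$ for any two $u$-arrows, since $\lambda^2=RN$.

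The set $\Gamma$ is a union of grid edges, and $V$ is a union of grid cells. Interpolate the values $\hat z_\alpha$ linearly on edges and bilinearly on cells. This gives continuous fields $\hat w$ on $\Omega$ and $\hat v$ on $V$. It also gives $\hat u$, defined on $\Omega$ if $k\ge5$ and on $\Gamma$ if $k=4$.

Put $\delta=\eta+1/R$. Interpolated values are convex combinations of neighboring grid values, and the original fields are Lipschitz. Moreover, $h$ is 1-Lipschitz and vanishes on $\Gamma$. Hence (6) shows that $\hat u,\hat v,\hat w$ have modulus $1+O(\delta)$ and satisfy (3) up to $O(\delta)$. We choose $c$ and $R_0$ so that $\delta$ is sufficiently small.

*Step 3: reading off the signs.* On $V$, the ratio $\hat v/\hat w$ has modulus $1+O(\delta)$ and real part $O(\delta)$. Since $V_j$ is connected, there is a sign $s_j$ such that
$$
\hat v=s_j\,\mathrm i\,\hat w+O(\delta)\quad\text{on }V_j.\tag{7}
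$$

*Step 4: showing that $Ms=0$.* The field $\hat w$ does not vanish on the square $\Omega$, so it has a continuous real argument. The same holds for $\hat u$ when $k\ge5$. When $k=4$, all values of $\hat u$ have positive inner product with $\hat u(0,0)$ by (6), so $\hat u$ again has a continuous argument. Thus $\hat g=\hat w\,\overline{\hat u}$ has a continuous argument on $\Gamma$.

Define $g$ on $\Gamma$ by $g=\exp(\mathrm is_j\varphi)$ for $j-1\le p_1\le j$. It is continuous, because it equals $1$ whenever $p_1$ is an integer. The approximate relations (3), together with (7), give
$$
\operatorname{Re}\hat g=\cos\varphi+O(\delta)\ \text{ on }\Gamma,\qquad \operatorname{Im}\hat g=s_j\sin\varphi+O(\delta)\ \text{ on }\Gamma\cap V_j .
$$
So $\hat g=g+O(\delta)$ on $\Gamma\cap V$. On $\Gamma\setminus V$ we have $\cos\varphi\ge1/\sqrt2$, so both $g$ and $\hat g$ have positive real part.

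It follows that $\hat g/g$ avoids $(-\infty,0]$ throughout $\Gamma$. Its principal argument is therefore continuous, and so $g$ has a continuous argument on $\Gamma$.

Now fix $l\in[N]$ and traverse the boundary of $[0,N]\times[0,l]$, which lies in $\Gamma$. On the bottom and on the vertical sides, $g=1$. Along the top, its argument changes by $2\pi\sum_jM_{lj}s_j$. The total change must be zero. Hence $Ms=0$. ∎

### 6.3 Proofs of lemmas

For a configuration $Z$, translated so that $z_1=0$, choose *pivots* $i_1,\dots,i_k$ greedily. The point $z_{i_m}$ is one farthest from the span of the earlier pivots, and $h_m$ is its distance from that span. Thus $h_1\ge\dots\ge h_k$. Put $h_{k+1}=0$.

**Lemma A.1.** *There is a constant $C_1$ with the following property. Suppose that $\mathrm{err}(Z)=\eta\le L$ and $h_m^2>C_1\eta L$, and let $S=\{i_1,\dots,i_m\}$. Then $\hat G_S$ is positive definite. Moreover, in a suitable orthonormal basis of the span of these pivots, the projection of each $z_i$ is within $O(\eta L/h_m)$ of $t_i^S$.*

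**Proof.** Work in the Gram–Schmidt basis of the pivots. The $l$-th coordinate of every $z_i$ is at most $h_l$ in absolute value. The $m\times m$ matrix whose rows are the pivots is therefore $B=T\operatorname{diag}(h_1,\dots,h_m)$, where $T$ is unit lower triangular with entries in $[-1,1]$. In particular, $\|T^{-1}\|\le C$.

It follows that $G=BB^T$ has smallest eigenvalue at least $ch_m^2$. It also follows that the projection of $z_i$ equals $B^Ta_i$ for a vector $a_i$ with $\|a_i\|\le C$. By (2),
$$
\|\hat G_S-G\|=O(\eta L),\qquad \hat G_{S,i}=Ga_i+O(\eta L)=\hat G_Sa_i+O(\eta L).
$$
For $C_1$ large enough, the smallest eigenvalue of $\hat G_S$ is at least $ch_m^2/2$. Hence
$$
\hat G_S^{-1/2}\hat G_{S,i}=\hat G_S^{1/2}a_i+O(\eta L/h_m).
$$
If $\xi$ is a unit eigenvector of $\hat G_S^{1/2}-G^{1/2}$ with eigenvalue $\nu$, then
$$
\xi^T(\hat G_S-G)\xi=\nu\,\xi^T(\hat G_S^{1/2}+G^{1/2})\xi .
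$$
Thus $\|\hat G_S^{1/2}-G^{1/2}\|=O(\eta L/h_m)$, and so $\hat G_S^{-1/2}\hat G_{S,i}=G^{1/2}a_i+O(\eta L/h_m)$. The claim follows because $G^{1/2}(B^T)^{-1}$ and $F_S^{-1}\hat G_S^{1/2}$ are orthogonal. ∎

**Lemma A.2.** *Let $\rho$ be a metric on $[n]$, let $y\in\mathbb R^n$, and let signs $\chi_e=\chi_{\bar e}$ satisfy (4). Put $\tau_e^*=\rho_e/\max\{|y_e|,\sqrt{\rho_e}\}$. Then every directed cycle $\mathcal C$ satisfies*
$$
\Big|\sum_{e\in\mathcal C}\chi_ey_e\Big|\le216\sum_{e\in\mathcal C}\tau_e^* .
$$

**Proof.** Regard $\mathcal C$ as a path with equal endpoints. For a nonempty subpath $P$, put
$$
\ell(P)=\sum_{e\in P}\rho_e,\qquad y(P)=\sum_{e\in P}y_e .
$$
Among all pairs of distinct vertices of $P$, choose a pair $f$ maximizing $|y_f|$. Set $H(P)=|y_f|$ and $\chi(P)=\chi_f$. Then $|y(P)|\le H(P)$, and $\chi(P)=\chi_e$ when $P$ is a single edge $e$.

Starting from $\mathcal C$, recursively split each path $P$ that has at least two edges.

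- **Type 1.** If some edge $e$ of $P$ has $\rho_e\ge\ell(P)/3$, choose one. The children are $e$ and the nonempty parts before and after it.
- **Type 2.** Otherwise, split $P$ at the first vertex where the accumulated length reaches $\ell(P)/3$. Both children then have length in $[\ell(P)/3,\,2\ell(P)/3]$.

The leaves are the edges of $\mathcal C$. Since $y(\mathcal C)=0$, telescoping gives
$$
\sum_{e\in\mathcal C}\chi_ey_e=\sum_{P}\ \sum_{P'\text{ child of }P}\big(\chi(P')-\chi(P)\big)\,y(P').
$$
Call a child $P'$ of $P$ *bad* if $\chi(P')\ne\chi(P)$. Only bad children contribute, each at most $2H(P')$ in absolute value. By the triangle inequality, the vertices of $P$ have $\rho$-diameter at most $\ell(P)$. So (4) shows that a bad child satisfies
$$
H(P')^2\le H(P')H(P)\le4\ell(P).\tag{8}
$$

Consider a split of type 1 at the edge $e$. Here $\ell(P)\le3\rho_e$ and $H(P)\ge|y_e|$. By (8), a bad child has $H(P')\le\sqrt{12\rho_e}$ and $H(P')|y_e|\le12\rho_e$, and hence $H(P')\le12\tau_e^*$. There are at most three children, so the split contributes at most $72\tau_e^*$. Each edge is chosen in at most one such split, because it then becomes a leaf.

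Now consider a bad child $P'$ in a split of type 2. By (8), $H(P')^2\le12\,\ell(P')$. Its contribution is therefore at most
$$
2\sqrt{12\,\ell(P')}=\sum_{e\in P'}\frac{2\sqrt{12}\,\rho_e}{\sqrt{\ell(P')}} .
$$
Charge each summand to its edge. Every $e\in P'$ satisfies $\ell(P')\ge\rho_e$ and $\ell(P')\ge y_e^2/12$, so each charge is at most $24\tau_e^*$.

The paths that charge a given edge are nested, and each is at most $2/3$ as long as the previous one. The total charge to $e$ is thus at most
$$
\frac{24\tau_e^*}{1-\sqrt{2/3}}\le144\tau_e^* .
$$
Adding the contributions of the two types proves the lemma. ∎

### 6.4 Key results used from other papers

**Theorem A** (Cormen et al., 2009, Section 24.4). *A finite system of inequalities $y_b-y_a\le c_{ab}$ is feasible if and only if the directed graph with weights $c_{ab}$ has no cycle of negative total weight. The Bellman–Ford algorithm finds a solution when one exists.*

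**Theorem B** (Schaefer, 1978; Garey and Johnson, 1979, problem LO4). *Given a family of clauses, each consisting of three distinct unnegated Boolean variables, it is NP-complete to decide whether some assignment makes exactly one variable true in every clause.*
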